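# A short proof that bin packing has a linear-time approximation with absolute factor 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that bin packing can be approximated with absolute factor 3/2 in linear time, where additions and comparisons of weights have unit cost. The small objects are laid end to end and cut to fit the space that the large ones leave free. If the optimum is $k$, this uses at most $k$ bins and cuts at most $k-1$ objects, which are then packed in pairs. The inequality behind this count also verifies the algorithm of Berghammer and Reuter.

*Keywords:* Bin packing; Approximation algorithm; Absolute approximation factor; Wrap-around rule

## 1. Introduction

In the bin packing problem, weighted objects have to be distributed over as few bins of a common capacity as possible. An algorithm has absolute approximation factor $r$ if, on every input, it uses at most $r$ times the optimal number of bins. Since it is NP-complete to decide whether two bins suffice, a factor below 3/2 in polynomial time would imply $P=NP$.

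Simchi-Levi [7] proved the factor 3/2 for First Fit Decreasing and Best Fit Decreasing, both of which sort the input. Linear-time algorithms with this factor are due to Zhang, Cai and Wong [8] and to Berghammer and Reuter [1]. A later proposal [5] uses ten weight classes and a long case analysis. The proof in [1] follows a greedy loop with a five-part invariant. This invariant includes a bijection between closed bins and the objects they rejected, and the final estimate depends on whether large objects are left over. Eßmann, Nipkow, Robillard and Sulejmani [2] formalized the proof and found that the invariant needs further conjuncts.

In this paper we replace the greedy process by a direct construction. We put the large objects into separate bins and pour the small ones, like a liquid, into one bin after another. No capacity is wasted, so an optimal number $k$ of bins holds everything. A row of $k$ bins has $k-1$ inner boundaries, so at most $k-1$ objects get split. We take these out and pack them two per bin. The proof of the factor thus consists of one inequality and a count of boundaries. It needs no loop invariant, no charging of rejected objects to bins, and no case distinction.

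The ingredients have earlier sources. The threshold of half a bin, the two lower bounds on the optimum, and the pairing of leftover small objects are all used in [1]. As we recall it, the algorithm of [8] is a similar greedy procedure, which already begins by giving each large object its own bin. The pouring is McNaughton's wrap-around rule [3] for preemptive scheduling, and is related to packing with fragmentation [4]. Placing small objects fractionally and repacking the split ones is also a standard step in asymptotic algorithms; see, e.g., [6]. Our contribution is to combine these ideas into a proof of the absolute bound.

Section 2 specifies the problem. We give the construction and prove feasibility in Section 3, the approximation factor in Section 4, and the running time in Section 5. This completes the proof. Section 6 treats the particular program of [1], and Section 7 contains some remarks.

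## 2. Specification of the problem

The input consists of a set $U$ of $n\ge 1$ objects, a capacity $c$, and real weights with $0<w(u)\le c$ for all $u\in U$. For $B\subseteq U$ we write $w(B)=\sum_{u\in B}w(u)$. A *solution* is a partition of $U$ into *bins* of weight at most $c$. Throughout, $k$ denotes the least number of bins in a solution, so $1\le k\le n$. The required output is a solution $P$ with $|P|\le\frac32k$. The number $k$ is used only in the analysis.

Let $S=\{u\in U: w(u)\le c/2\}$ be the set of *small* objects and $L=U\setminus S$ the set of *large* objects. Each bin of an optimal solution contains at most one large object and weighs at most $c$. Hence

$$|L|\le k,\qquad w(U)\le kc. \tag{1}$$

For running times we count an addition, subtraction or comparison of weights, and an elementary array or list operation, as one step. The linear bound of [1] is meant in the same sense.

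## 3. A construction of feasible solutions

The algorithm CutAndPair has three steps. The large objects and the small objects may each be taken in any order.

1. Take empty bins $B_1,\dots,B_n$ and put the large objects into $B_1,\dots,B_{|L|}$, one in each. Let $t_i$ be the total free capacity of $B_1,\dots,B_i$ at this moment. We call $0=t_0\le t_1\le\dots\le t_n$ the *marks*, and $[t_{i-1},t_i]$ the *segment* of $B_i$.
2. Lay the small objects end to end on $[0,w(S)]$, each as an interval whose length is its weight. If an object lies within the segment of $B_i$, put it into $B_i$.
3. Call the remaining small objects *cut*. Pack them in pairs into new bins, the last one alone if their number is odd. Return the set $P$ of all non-empty bins.

**Theorem 3.1.** *The set $P$ is a solution.*

**Proof.** An interval of positive length lies within at most one segment, so every object is packed exactly once. The small objects put into $B_i$ occupy non-overlapping parts of its segment, whose length is the capacity left free in Step 1. Each bin of Step 3 holds at most two objects, each of weight at most $c/2$. □

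## 4. The approximation factor 3/2

By (1), all large objects lie in $B_1,\dots,B_k$, and the free capacity of these bins after Step 1 is

$$t_k=kc-w(L)\ \ge\ w(S). \tag{2}$$

**Theorem 4.1.** *We have $|P|\le\frac32k$.*

**Proof.** By (2), all small objects lie in $[0,t_k]$. Thus Steps 1 and 2 use only $B_1,\dots,B_k$, and every cut object has one of the marks $t_1,\dots,t_{k-1}$ in its interior. These interiors are disjoint, so at most $k-1$ objects are cut. Therefore

$$|P|\le k+\left\lceil\frac{k-1}{2}\right\rceil\le\frac32k.\qquad\square$$

## 5. A linear time version of the construction

Computing $S$, $L$ and the marks, and carrying out Steps 1 and 3, takes a constant number of passes over lists of length at most $n$. We implement Step 2 as follows, where $x$ is the left end of the current object and $R$ collects the cut objects.

```
i := 1; x := 0; R := ∅;
for all u ∈ S do
    while t[i] < x + w(u) do i := i + 1 od;
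    if t[i-1] ≤ x then B[i] := B[i] ∪ {u}
                  else R := R ∪ {u} fi;
    x := x + w(u)
od
```

**Theorem 5.1.** *For every input, CutAndPair computes a solution with at most $\frac32k$ bins in $O(n)$ steps.*

**Proof.** In view of Theorems 3.1 and 4.1, it remains to check the code. The only segment that can contain $[x,x+w(u)]$ is the one with the least index $i$ such that $t_i\ge x+w(u)$. By (2), this index exists and is at most $k$. It never decreases from one object to the next. Hence the while-loop finds it, with fewer than $n$ increments over the whole run, and the conditional then tests containment. With sets stored as lists, each insertion takes constant time. □

## 6. Application to the algorithm of Berghammer and Reuter

The result of [1] is stated for a particular program, BinPackingApprox. Although Theorem 5.1 does not depend on that program, we show that its guarantee also follows from (2).

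The program keeps a *main* bin and a *spare* bin, both initially empty. While some small object is unpacked, it selects an unpacked object $u$. It selects a large one if the main bin is empty and a large one is left, and a small one otherwise. If $u$ fits into the main bin, it goes there. If not, $u$ is *rejected*, and the main bin is closed and replaced by an empty one. A rejected object goes into the spare bin, which is first closed and replaced if the object does not fit. After the loop, each remaining large object gets a bin of its own, which we also count as a main bin. All non-empty bins are returned.

**Theorem 6.1.** *For every input and all choices of objects, BinPackingApprox computes a solution with at most $\frac32k$ bins in $O(n)$ steps.*

**Proof.** Each object is packed once, into a bin where it fits. This takes constant time per object if the weights of the two current bins are stored.

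Number the non-empty main bins $B_1,B_2,\dots$ in order of creation. Each begins with a large object as long as one is left, and large objects are never rejected. So the large objects are placed as in Step 1, and (2) holds for the marks of this placement.

The $i$th rejection is made by $B_i$. The rejected object and the small objects of $B_i$ together weigh more than $t_i-t_{i-1}$. These sets are disjoint for different $i$, so $k$ rejections would give $w(S)>t_k$, contrary to (2). Hence there are at most $k-1$ rejections, and the loop never gets beyond the $k$th main bin. As $|L|\le k$, neither do the remaining large objects.

Every closed spare bin holds at least two objects, since rejected objects are small. The total number of bins is therefore at most $k+\lceil (k-1)/2\rceil\le\frac32k$. □

The summation over rejections is the weight estimate of [1], restated in terms of marks. CutAndPair does without it because its boundaries are fixed before any small object is packed.

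## 7. Concluding remarks

The analysis uses only the inequalities (1) and $1\le k\le n$. It therefore remains valid with $k$ replaced by the easily computed lower bound $\max\{|L|,\lceil w(U)/c\rceil\}$ on the optimum.

The count in Theorem 4.1 is attained for every $k$. Let $c=5$, and take $k$ large objects of weights $4,3,\dots,3$ and $k$ small objects of weights $2,\dots,2,1$, in these orders. They can be packed into $k$ full bins. The marks $t_1,\dots,t_k$ are $1,3,\dots,2k-1$, so all $k-1$ objects of weight 2 are cut, and CutAndPair uses $\lfloor 3k/2\rfloor$ bins.
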